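# Consistent Conjectural Variations Equilibrium: Foundation & Selection in Repeated Quadratic Games with Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent conjectural variations equilibria (CCVE) are derived from fully rational play. A quadratic game with any number of players and vector actions is repeated. Actions are public, and each player's marginal cost receives a private Gaussian autoregressive shock, which may be arbitrarily small. Under invertibility conditions, strict stationary affine revealing equilibria are shown to be given exactly by the consistent conjectures of an explicit static game. For almost every quadratic game, a nondegenerate affine map from current shocks to actions is a limit of Nash equilibria under frequent play if and only if it is given by a CCVE.

Two selection results follow. For two players whose costs are concave in the opponent's action, a stable CCVE, when one exists, is the limit of the unique strict stationary affine revealing equilibrium. For a class of scalar network games with complementarities, the finitely repeated game has a unique increasing separating equilibrium. As horizon, patience and persistence grow, it converges to the least increasing CCVE if there is one, and diverges otherwise.

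## 1 Introduction

Agents that interact repeatedly come to expect a reaction to what they do. A *conjectural variation* records this expectation as a map from an agent's action to those of its opponents (Bowley, 1924). It is *consistent* when it agrees with the reaction that the opponents find optimal (Bresnahan, 1981; Perry, 1982). Calderone et al. (2023) characterized the CCVE of two-player quadratic games through coupled Riccati equations and identified the one that is stable under revision of conjectures. They ask how conjectures might be formed by interaction in a repeated game. This question goes back to the main objection to the concept: nobody can react in a one-shot game, so it is unclear why rational players would ever behave in this way (Makowski, 1987; Tirole, 1988).

Several lines of work respond to the objection. Dynamic games and learning rules can produce conjectural variations outcomes (Kalai and Stanford, 1985; Riordan, 1985; Dockner, 1992; Cabral, 1995; Light and Wang, 2026), but they do not single out the consistent conjectures. Consistency does appear when players commit to schedules under uncertainty (Turnbull, 1983; Klemperer and Meyer, 1989), or when evolution fixes their conjectures (Possajennikov, 2009). A separate literature studies oligopolists who signal private costs (Mailath, 1989; Bonatti et al., 2017). It includes models with changing costs, solved over a short horizon by Mester (1992) and numerically by Sweeting et al. (2024). Vasal and Anastasopoulos (2016) give a finite-horizon recursion for linear signaling equilibria.

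We use Mester's information structure and show that it produces consistent conjectures, with no commitment and no bounded rationality. To our knowledge this connection is new. The intuition is that when costs are private and persistent, a change of action is read as a change of cost. A player can therefore steer play along the set of outcomes that its other possible costs would have produced. In equilibrium it must be at its best point on this set, and its opponents must be optimizing at every point of the set. This is the consistency requirement.

**Contributions.** For every discount factor and persistence, we reduce the nondegenerate strict stationary affine revealing equilibria of the repeated game to the Riccati equations of a static game (Theorem 1). Our main result is that, for almost every quadratic game, the CCVE are exactly the nondegenerate affine, memoryless limits of equilibrium play as actions become frequent (Theorem 4). The necessity half allows arbitrary strategies and has a version for non-quadratic costs (Theorem 3). We also show that rational play selects the same CCVE as revision of conjectures in two settings. The first is two-player games that are concave in the opponent's action and have a stable CCVE (Theorem 2). The second is a class of scalar network games with complementarities (Theorem 5), where we assume neither linearity nor stationarity of strategies.

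## 2 Preliminaries

Consider a game $\mathcal G=(f_1,\dots,f_N)$ with $N\ge2$, in which player $i$ chooses $x_i\in\mathbb R^{d_i}$. Let $x\in\mathbb R^d$ be the joint action, and define $E_i\in\mathbb R^{d\times d_i}$ by $x_i=E_i^\top x$. For a $d\times d$ matrix $V$, write $V_i=VE_i$ and $V_{ij}=E_i^\top VE_j$. Except in Theorem 3, player $i$ minimizes

$$f_i(x)=\tfrac12x^\top M_ix+q_i^\top x,\qquad M_i=\begin{bmatrix}A_i&B_i^\top\\ B_i&D_i\end{bmatrix}=M_i^\top,\qquad A_i\succ0,$$

where the blocks are displayed in the order $(x_i,x_{-i})$.

An affine conjecture of player $i$ has the form $x_{-i}=L_ix_i+\ell_i$. Let $K_i\in\mathbb R^{d\times d_i}$ have blocks $I$ and $L_i$, and let $K=[K_1\ \cdots\ K_N]$. As the offset $\ell_i$ varies, the first-order conditions of player $i$ trace out its *reaction* $\{x: K_i^\top\nabla f_i(x)=0\}$. Consistency asks that each conjecture lie in the reactions of all the other players.

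**Definition 1.** The slopes $(L_i)$ are *consistent* if, for all $i$ and all $j\ne i$,

$$K_i^\top M_iK_j=0,\qquad K_i^\top M_iK_i\succ0. \tag{1}$$

Together with the solution $x^{\tt c}$ of $K_i^\top\nabla f_i(x^{\tt c})=0$, $i=1,\dots,N$, they form a *CCVE*.

For $N=2$, (1) consists of the coupled Riccati equations and second-order conditions of Calderone et al. (2023). By (1), the matrix with block rows $K_i^\top M_i$, multiplied by $K$, is block diagonal and invertible. Hence $K$ is invertible, and $x^{\tt c}$ exists and is unique.

The *conjecture update* replaces $K_i$ by the solution $K_i^+$ of $K_j^\top M_jK_i^+=0$, $j\neq i$, whose $i$th block is $I$. For two players this is the linear fractional transformation of Calderone et al. (2023). Consider a CCVE at which every $A_i+B_i^\top L_i$ is invertible. We call it *stable* if the linearized update has spectral radius less than one. We call it *regular* if the Jacobian of the equations in (1) with respect to the slopes is invertible.

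**Proposition 1.** *For Lebesgue almost every $(M_1,\dots,M_N)$, every CCVE is regular.*

*Proof.* When $K$ is invertible, the linear map $(M_i)\mapsto(K_i^\top M_iK_j)_{j\ne i}$ is onto. There are as many equations as slope entries. The solutions $(M,L)$ with $K$ invertible therefore form a vector bundle over an open set of slopes, of the same dimension as the space of tuples $M$. Solutions with a singular Jacobian are the critical points of the projection to $M$, so their image is null by Sard's theorem.

At a CCVE, $(A_i+B_i^\top L_i)^\top=K_i^\top M_iK_i\,(K^{-1})_{ii}$. The rational function $\det(K^{-1})_{ii}$ equals one at $L=0$, so it vanishes on a null subset of the bundle. The image of that subset is also null. ∎

### 2.1 The Repeated Game

At dates $t=1,\dots,T$, where $T\le\infty$, the players act simultaneously and then observe the joint action. Player $i$ has discount factor $\delta\in(0,1)$ and stage cost

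$$f_i(x;\theta_i)=f_i(x)-\theta_i^\top x_i .$$

It privately observes its shock $\theta_i(t)\in\mathbb R^{d_i}$ before acting. The shocks follow

$$\theta_i(t)=\rho\,\theta_i(t-1)+\epsilon_i(t),\qquad \rho\in(0,1].$$

The innovations are centered nondegenerate Gaussians, independent across players and dates. The initial value $\theta(0)$ is arbitrary and is part of the public history. Strategies must produce square-integrable actions at each date. When $T=\infty$, the total cost is the lower limit of the expected discounted partial sums. Throughout, we write

$$\kappa=\delta\rho,\qquad\lambda=\delta\rho^2 .$$

Shocks do not affect (1). Given consistent slopes, the CCVE action of the static game with shocks $\theta$ is

$$X^{\tt c}(\theta)=x^{\tt c}+V^{\tt c}\theta,\qquad V_i^{\tt c}=K_i(K_i^\top M_iK_i)^{-1}. \tag{2}$$

**Definition 2.** An *affine revealing profile* has the form

$$x(t)=\bar x(t)+\alpha(t)\theta(t)+\rho\,U(t)\,r(t-1), \tag{3}$$

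where $\alpha(t)=\operatorname{diag}(\alpha_1(t),\dots,\alpha_N(t))$ is invertible. The public *reports* are $r(0)=\theta(0)$ and

$$r(t)=\alpha(t)^{-1}\big(x(t)-\bar x(t)-\rho U(t)r(t-1)\big).$$

The profile is *stationary* if its coefficients do not depend on $t$. It is an *equilibrium* if each player's strategy is optimal after every public history and for every current shock, under the belief that the opponents' past shocks equal their reports. It is *strict* if deviating at a single date is always strictly worse.

Every public history is produced by exactly one path of shocks. The beliefs are therefore given by Bayes' rule, and these are perfect Bayesian equilibria that make no use of off-path beliefs. We write $V=\alpha+U$. When $\rho=1$, this is the long-run response of actions to shocks.

### 2.2 The Discounted Stage Game

For $\tau\in[0,1]$, let $\mathcal G^\tau$ be the static game with costs

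$$f_i^\tau(x)=f_i(x)-(1-\tau)\min_{x_i'}f_i(x_i',x_{-i}).$$

Thus $\mathcal G^1=\mathcal G$, while in $\mathcal G^0$ each player minimizes its regret. The Hessian $M_i^\tau$ has blocks $A_i$, $B_i$ and $\tau D_i+(1-\tau)B_iA_i^{-1}B_i^\top$. Define

$$\Pi_i=E_iA_i^{-1}E_i^\top M_i,\qquad P_i^\tau=\Pi_i+\tau(I-\Pi_i).$$

The minimum in the definition of $f_i^\tau$ equals $f_i-\frac12\nabla f_i^\top E_iA_i^{-1}E_i^\top\nabla f_i$. Differentiating gives

$$\nabla f_i^\tau=(P_i^\tau)^\top\nabla f_i,\qquad M_i^\tau=(P_i^\tau)^\top M_i. \tag{4}$$

### 2.3 Warm-Up: Cournot Duopoly

Let $f_i=-x_i(1-x_1-x_2)$ and $\rho=1$. Theorem 1 will show that stationary equilibrium is found by computing the CCVE of $\mathcal G^\delta$. With $b=(1-\delta)/2$, the equations in (1) force $L_1=L_2=L$ and $(1+L)^2=-bL$. The second-order condition becomes $(1+L)(2+L)(1-L)>0$, which selects the root in $(-1,-\frac12)$. The first-order condition then gives the margin at zero shocks:

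$$1-\bar x_1-\bar x_2=\frac{1+L}{1-L}=\sqrt{\frac{1-\delta}{9-\delta}} .$$

Myopic firms earn the Cournot margin $1/3$. As $\delta\to1$, the conjecture tends to $-1$ and price falls to marginal cost. This is Bresnahan's consistent conjectures outcome, reached here by rational firms that signal their costs.

## 3 Incentive Conditions: Matrix Form

In this section we reduce equilibrium to matrix equations. Unprimed coefficients refer to date $t$ and primed ones to date $t+1$. At a last date we set $U'=0$.

**Lemma 1 (Incentive Conditions).** *Consider an affine revealing profile, assumed stationary if $T=\infty$. It is an equilibrium if and only if, for all players and dates,*

$$E_i^\top M_iU_i=0, \tag{5}$$

$$\alpha_i^\top E_i^\top(M_iV-E_iE_i^\top)+\lambda\,U_i'^\top(M_iV'-E_iE_i^\top)=0, \tag{6}$$

$$\alpha_i^\top E_i^\top\nabla f_i(\bar x)+\kappa\,U_i'^\top\nabla f_i(\bar x')=0, \tag{7}$$

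$$\Lambda_i:=\alpha_i^\top A_i\alpha_i+\lambda\,U_i'^\top M_iU_i'\succeq0. \tag{8}$$

*The equilibrium is strict if and only if every $\Lambda_i$ is positive definite.*

*Proof.* Fix a player $i$ and a history at date $s$. Let $x^*(t)$ be the continuation when everybody follows the profile, and put $\xi(t)=\nabla f_i(x^*(t))-E_i\theta_i(t)$.

The opponents report truthfully whatever player $i$ does. Its information $\mathcal F_t$ therefore consists of the initial history, its own shocks through $t$, the other shocks through $t-1$, and any private randomization. A continuation strategy is an adapted square-integrable sequence of misreports $u(t)=r_i(t)-\theta_i(t)$, $t\ge s$. With the convention $u(s-1)=0$, it produces

$$x(t)-x^*(t)=E_i\alpha_i(t)u(t)+\rho\,U_i(t)u(t-1). \tag{9}$$

A misreport $u$ at the single date $t$ thus changes the expected cost, discounted to $t$, by $u^\top\gamma(t)+\frac12u^\top\Lambda_i(t)u$, where

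$$\gamma(t)=\mathbb E\big[\alpha_i^\top E_i^\top\xi(t)+\kappa\,U_i'^\top\xi(t+1)\,\big|\,\mathcal F_t\big].$$

Let $\mu=\rho\,r(t-1)$, evaluated along $x^*$, and let $e=\theta_i(t)-\mu_i$. Then $\mathbb E[\theta(t)\mid\mathcal F_t]=\mu+E_ie$, and so

$$\begin{aligned}\gamma(t)={}&\alpha_i^\top\big[E_i^\top\nabla f_i(\bar x)+E_i^\top(M_iV-E_iE_i^\top)\mu+(A_i\alpha_i-I)e\big]\\&+\kappa\,U_i'^\top\nabla f_i(\bar x')+\lambda\,U_i'^\top(M_iV'-E_iE_i^\top)(\mu+E_ie).\end{aligned}$$

All values of $(\mu,e)$ occur. Single-date deviations are therefore unprofitable exactly when (8) holds and this affine function vanishes identically. Its constant term gives (7), and its coefficient of $\mu$ gives (6). Subtracting the $i$th block column of (6) from its coefficient of $e$ leaves $-\alpha_i^\top E_i^\top M_iU_i$, which gives (5). This proves necessity and the claim about strictness.

Conversely, assume (5)–(8) and expand the cost of an arbitrary deviation using (9). The products of $u(t)$ and $u(t-1)$ vanish by (5), and $\gamma(t)=0$. The expected change in cost over dates $s,\dots,n$ is therefore

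$$\sum_{t=s}^{n-1}\frac{\delta^{t-s}}2\,\mathbb E\big[u(t)^\top\Lambda_i(t)u(t)\big]+\delta^{n-s}\,\mathbb E\big[v^\top E_i^\top\xi(n)+\tfrac12v^\top A_iv\big],\qquad v=\alpha_i(n)u(n).$$

The sum is nonnegative. If $n=T<\infty$, the last term is nonnegative because $\gamma(T)=0$. If $T=\infty$, it is at least $-\frac12\delta^{n-s}\|A_i^{-1}\|\,\mathbb E|\xi(n)|^2$. This bound tends to zero because $\mathbb E|\xi(n)|^2=O(n)$. ∎

## 4 Equilibrium Analysis via Coupled Riccati Equations

For stationary profiles, the incentive conditions become the consistency conditions of a static game.

**Theorem 1 (Exact Correspondence).** *Let $T=\infty$. The strict stationary affine revealing equilibria with invertible blocks $V_{ii}$ are exactly the profiles satisfying*

$$V_i=K_iC_i,\qquad \alpha_i=(I+A_i^{-1}B_i^\top L_i)\,C_i,\qquad K_i^\top\nabla f_i^\kappa(\bar x)=0, \tag{10}$$

$$C_i=(K_i^\top M_i^\lambda K_i)^{-1}\big(I+(1-\lambda)A_i^{-1}B_i^\top L_i\big)^\top,$$

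*where $(L_i)$ are consistent slopes of $\mathcal G^\lambda$ for which all $A_i+B_i^\top L_i$ and $A_i+(1-\lambda)B_i^\top L_i$ are invertible. When $\rho=1$, the point $\bar x$ is the corresponding CCVE action of $\mathcal G^\delta$.*

*Proof.* Since $\Pi_iE_i=E_i$, condition (5) is equivalent to $E_i\alpha_i=\Pi_iV_i$. It implies $E_i\alpha_i+\tau U_i=P_i^\tau V_i$ for every $\tau$. By (4) and (5),

$$\Lambda_i=(E_i\alpha_i+\lambda U_i)^\top M_i(E_i\alpha_i+U_i)=V_i^\top M_i^\lambda V_i .$$

Given (5), conditions (6), (7) and strictness therefore become

$$V_i^\top M_i^\lambda V_j=0\ \ (j\ne i),\qquad V_i^\top M_i^\lambda V_i=(E_i^\top P_i^\lambda V_i)^\top\succ0,\qquad V_i^\top\nabla f_i^\kappa(\bar x)=0. \tag{11}$$

If $C_i=V_{ii}$ is invertible, write $V_i=K_iC_i$. The orthogonality and positivity in (11) are then (1) for $\mathcal G^\lambda$. We also have

$$E_i^\top P_i^\tau K_i=I+(1-\tau)A_i^{-1}B_i^\top L_i .$$

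Taking $\tau=\lambda$ turns the middle equation of (11) into the formula for $C_i$, and taking $\tau=0$ gives the formula for $\alpha_i$. The two invertibility conditions say precisely that $C_i$ and $\alpha_i$ are invertible. Each step is reversible. Finally, $\kappa=\lambda=\delta$ when $\rho=1$. ∎

**Corollary 1.** *Fix a regular CCVE of $\mathcal G$. For all $(\delta,\rho)$ near $(1,1)$, the infinitely repeated game has a strict stationary affine revealing equilibrium with uniformly bounded coefficients and*

$$|\bar x-x^{\tt c}|+\|V-V^{\tt c}\|=O(2-\delta-\rho).$$

*Proof.* By the implicit function theorem, the slopes continue smoothly to solutions of the equations in (1) for $\mathcal G^\lambda$. The positivity and invertibility conditions are open, as is unique solvability for $\bar x$. At $\kappa=\lambda=1$, (10) reduces to (2). ∎

**Remark 1.** The covariances of the shocks appear in none of these equations. Arbitrarily little private information is enough to support the equilibria.

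### 4.1 Two Players and the Stable CCVE

We now turn to the setting of Calderone et al. (2023), with costs that are concave in the opponent's action, as they are in both numerical examples of that paper.

**Theorem 2 (Two Players).** *Let $N=2$ and $D_1,D_2\preceq0$. A stable CCVE exists if and only if $M_1+\beta M_2\succ0$ for some $\beta>0$. In that case, for every $\delta$ and $\rho$, the infinitely repeated game has exactly one strict stationary affine revealing equilibrium. As $(\delta,\rho)\to(1,1)$, its coefficients $(\bar x,V)$ converge to those of the stable CCVE.*

*Proof.* For $\tau\in[0,1]$, the Schur complement of $A_i$ in $M_i^\tau$ is $\tau(D_i-B_iA_i^{-1}B_i^\top)\preceq0$. Hence $M_i^\tau\succeq M_i$, and $M_i^\tau$ has exactly $d_i$ positive eigenvalues. We will use the following consequence.

(†) If $M_i^\tau$ is positive definite on a subspace of dimension $d_i$, it is negative semidefinite on the $M_i^\tau$-orthogonal complement of that subspace.

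*Stability.* At a CCVE, (1) and (†) give coordinates adapted to $\operatorname{ran}K_1\oplus\operatorname{ran}K_2$ in which

$$M_1=\operatorname{diag}(I,-Q_1),\qquad M_2=\operatorname{diag}(-Q_2,I),\qquad Q_1,Q_2\succeq0.$$

Two conjecture updates take the $M_1$-orthogonal complement and then the $M_2$-orthogonal complement:

$$\{(u,Wu)\}\mapsto\{(W^\top Q_1v,v)\}\mapsto\{(u,Q_1WQ_2u)\}.$$

The map $W\mapsto Q_1WQ_2$ has spectral radius $\|Q_1\|\|Q_2\|$. This is less than one exactly when $M_1+\beta M_2\succ0$ for some $\beta>0$. Assume from now on that such a $\beta$ exists.

*Slopes.* Fix $\lambda\in(0,1]$. Since $M_1^\lambda+\beta M_2^\lambda\succ0$, there is a basis in which $M_1^\lambda=\operatorname{diag}(s_k)$ and $\beta M_2^\lambda=\operatorname{diag}(1-s_k)$. Exactly $d_1$ of the $s_k$ are positive, and exactly $d_2$ are less than one. Thus $d_1$ of them are at least one and the rest are nonpositive. Let $\mathcal V_1$ and $\mathcal V_2$ be the corresponding spectral subspaces. They are orthogonal for both forms, and $M_i^\lambda$ is positive definite on $\mathcal V_i$.

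No other pair of subspaces of dimensions $d_1,d_2$ has these properties. Indeed, in the chosen basis such subspaces are orthogonal complements and are invariant under $\operatorname{diag}(s_k)$, so positivity identifies the first with $\mathcal V_1$. By (11), every strict stationary affine revealing equilibrium has $\operatorname{ran}V_i=\mathcal V_i$.

*Invertibility.* Let $j\ne i$. The form $M_j^\lambda$ is negative semidefinite on $\mathcal V_i$ and positive definite on $\operatorname{ran}E_j$. Hence $\mathcal V_i$ is the graph of a slope $L_i$, and $V_{ii}$ is invertible whenever $\operatorname{ran}V_i=\mathcal V_i$. Moreover $M_j\preceq M_j^\lambda\preceq0$ on $\mathcal V_i$, so $M_1+\beta M_2\succ0$ forces $M_i\succ0$ there. As $D_i\preceq0$, this gives

$$A_i+B_i^\top L_i+L_i^\top B_i\succ0.$$

Consequently $A_i+sB_i^\top L_i$ has positive definite symmetric part for all $s\in[0,1]$. The invertibility conditions of Theorem 1 therefore hold. Taking $\lambda=1$ also shows that $\mathcal G$ has exactly one CCVE and that it is stable.

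*Offsets.* Suppose $K_i^\top M_i^\kappa v=0$ for $i=1,2$. Since $M_i^\kappa\succeq M_i\succ0$ on $\mathcal V_i$, (†) gives $v^\top M_iv\le v^\top M_i^\kappa v\le0$ for both players. Hence $v=0$, and (10) has exactly one solution $\bar x$.

Finally, no $s_k$ lies in $(0,1)$, so the subspaces $\mathcal V_i$ depend continuously on $\lambda$. Convergence now follows from (10). ∎

## 5 Equilibrium Characterization under Frequent Play

So far we have restricted the form of the strategies. In this section we allow arbitrary strategies, which may be nonlinear, history dependent and randomized.

Let dates be $h$ time units apart. Fix $\eta>0$ and $\nu\ge0$, and set $\delta=e^{-\eta h}$ and $\rho=e^{-\nu h}$. Let $T=\infty$ and $\theta(t)=\Theta(th)$. Here the $\Theta_i$ are independent nondegenerate Ornstein–Uhlenbeck processes started at zero, with mean reversion rate $\nu$ (Brownian motions if $\nu=0$).

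**Definition 3.** A sequence of strategy profiles with $h\to0$ *tracks* a map $X:\mathbb R^d\to\mathbb R^d$ if

$$\varepsilon_h:=h\sum_{t\ge1}\delta^t\,\mathbb E\,|x(t)-X(\theta(t))|^4\to0 .$$

In other words, play in the limit depends only on current costs.

The next proof lets a player run its own strategy on fictitious shocks. Deviations of this kind are also used by Renault et al. (2013) in sender–receiver games.

**Theorem 3 (Necessity).** *Let the costs $f_i$ be $C^1$, not necessarily quadratic, with $|\nabla f_i(x)|\le C(1+|x|)$. Suppose that a sequence of Nash equilibria tracks an injective Lipschitz map $X$. Then, for all $i$, $\theta$ and $\theta_i'$,*

$$f_i(X(\theta);\theta_i)\le f_i(X(\theta_i',\theta_{-i});\theta_i). \tag{12}$$

*Proof.* Fix $i$ and put

$$R(\theta,u)=f_i(X(\theta+E_iu);\theta_i)-f_i(X(\theta);\theta_i).$$

This function is continuous, $R(\theta,0)=0$, and $|R(\theta,u)|\le C(1+|\theta|)$ for bounded $u$. Fix times $0<s_0<s_1$, a Lipschitz function $\varphi:\mathbb R\to[0,1]$ vanishing outside $(s_0,s_1)$, and a bounded Lipschitz map $\psi:\mathbb R^d\to\mathbb R^{d_i}$. Constants below do not depend on $h$.

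*The deviation.* Average the tracking error over the time window of length $\sqrt{\varepsilon_h}+2h$ ending at $s_0$. This gives dates $t_h$ with $t_hh\le s_0$, $t_hh\to s_0$ and $\mathbb E|x(t_h)-X(\theta(t_h))|^4\to0$. Define

$$u(t)=\varphi(th)\,\psi(x(t_h)),\qquad\tilde\theta(t)=\theta(t)+E_iu(t).$$

Let player $i$ apply its equilibrium strategy to $\tilde\theta_i$ in place of $\theta_i$. This is feasible because $u(t)=0$ for $t\le t_h$. The resulting play $\tilde x$ is the same function of $\tilde\theta$ and the randomization devices as $x$ is of $\theta$ and those devices.

*Change of measure.* The innovations of $\tilde\theta_i$ are shifted by $u(t)-\rho u(t-1)$. These shifts are determined at date $t_h$ and occur after it. They have size $O(h)$ and are nonzero at $O(1/h)$ dates. The innovation covariance is at least $chI$ for some $c>0$.

A Gaussian shift by $v$ with covariance $\Sigma$ has a likelihood ratio with second moment $\exp(v^\top\Sigma^{-1}v)$. Conditioning on the devices and on the shocks through $t_h$, we see that the likelihood ratio of $\tilde\theta$ relative to $\theta$ has bounded second moment. By Cauchy–Schwarz,

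$$\mathbb E|\tilde x(t)-X(\tilde\theta(t))|^2\le C\big(\mathbb E|x(t)-X(\theta(t))|^4\big)^{1/2}.$$

The weights $h\delta^t$ have bounded sum. Hence $\tilde x-X(\tilde\theta)$ and $x-X(\theta)$ both tend to zero in mean square with these weights. In particular, the deviation is admissible.

*The limit.* The growth condition gives

$$|f_i(x;\theta_i)-f_i(y;\theta_i)|\le C(1+|\theta_i|+|y|+|x-y|)\,|x-y|,$$

and the weighted second moments of $\theta$ are bounded. We may therefore replace $x$ by $X(\theta)$ and $\tilde x$ by $X(\tilde\theta)$ in the weighted costs, with error $o(1)$. Since the deviation is unprofitable,

$$\liminf_{h\to0}\ h\sum_t\delta^t\,\mathbb E\,R(\theta(t),u(t))\ge0 .$$

Now $x(t_h)\to X(\Theta(s_0))$ in probability, $\Theta$ has continuous paths, and $\sup_{s\le s_1}|\Theta(s)|$ is integrable. Dominated convergence yields

$$\int_{s_0}^{s_1}e^{-\eta s}\,\mathbb E\,R\big(\Theta(s),\varphi(s)\psi(X(\Theta(s_0)))\big)\,ds\ge0 .$$

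Let $\varphi$ increase to the indicator of $(s_0,s_1)$, divide by $s_1-s_0$, and let $s_1\downarrow s_0$. This gives

$$\mathbb E\,R\big(\Theta(s_0),\psi(X(\Theta(s_0)))\big)\ge0.$$

Finally, fix a closed ball $\mathcal B$ and a vector $u$, and take $\psi=u\,(1-n\operatorname{dist}(\cdot,X(\mathcal B)))_+$. As $n\to\infty$, injectivity gives $\psi\circ X\to u\mathbf 1_{\mathcal B}$. Thus $\mathbb E[\mathbf 1_{\mathcal B}(\Theta(s_0))R(\Theta(s_0),u)]\ge0$ for every ball. Since $\Theta(s_0)$ has a positive density and $R$ is continuous, $R\ge0$ everywhere. ∎

**Remark 2.** Inequality (12) is a nonlinear form of consistency. Take the set $\{X(\theta_i',\theta_{-i}):\theta_i'\in\mathbb R^{d_i}\}$ as player $i$'s conjecture. Each player then minimizes its cost on its conjecture. At every point of that conjecture, each opponent is minimizing its true cost on its own conjecture through the point.

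We can now state the main result.

**Theorem 4 (Characterization).** *Consider a quadratic game in which every CCVE is regular, as holds for almost every game. Let $X(\theta)=\bar x+V\theta$, where $V$ and all $V_{ii}$ are invertible. The following are equivalent:*

*a. $X$ is tracked by a sequence of Nash equilibria of the repeated game.*

*b. $X$ is tracked by a sequence of strict stationary affine revealing equilibria.*

*c. $X$ is the map $X^{\tt c}$ in (2) for a CCVE of $\mathcal G$.*

*Proof.* Clearly b implies a. Assume a. The first- and second-order conditions for (12) are

$$V_i^\top\big(\nabla f_i(\bar x)+(M_iV-E_iE_i^\top)\theta\big)=0\ \text{ for all }\theta,\qquad V_i^\top M_iV_i\succeq0.$$

Hence $V_i^\top\nabla f_i(\bar x)=0$, $V_i^\top M_iV_j=0$ for $j\ne i$, and $V_i^\top M_iV_i=V_{ii}^\top$. The last matrix is invertible, so it is positive definite. Thus $K_i=V_iV_{ii}^{-1}$ satisfies (1), with $K_i^\top M_iK_i=V_{ii}^{-1}$ and $x^{\tt c}=\bar x$. This proves c.

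Assume c, and let $(\bar x^h,V^h,U^h)$ be the coefficients from Corollary 1. Along equilibrium play,

$$x(t)-X^{\tt c}(\theta(t))=(\bar x^h-x^{\tt c})+(V^h-V^{\tt c})\theta(t)-U^h\epsilon(t).$$

The two differences of coefficients are $O(h)$, $U^h$ is bounded, and $\mathbb E|\epsilon(t)|^4=O(h^2)$. The weighted fourth moments of $\theta$ are bounded, so b follows. ∎

The usual static prediction fails this test.

**Corollary 2.** *In a two-player scalar quadratic game with $B_1B_2\ne0$ and $A_1A_2\ne B_1B_2$, no sequence of Nash equilibria of the repeated game tracks the Nash equilibrium of the static game with shocks $\theta$.*

*Proof.* The static Nash map $X$ is an affine bijection. It satisfies $\partial_{x_1}f_1(X(\theta);\theta_1)=0$ and $\partial X_2/\partial\theta_1\ne0$. The first-order condition for (12) would force $\partial_{x_2}f_1\equiv0$, which contradicts $B_1\ne0$. ∎

## 6 Equilibrium Selection via Backward Induction

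Theorem 4 admits every regular CCVE, stable or not. We now show, in a class of games with complementarities, that a finite horizon selects the one reached by the conjecture update.

**Assumption 1.** Actions are scalar and

$$f_i(x)=\tfrac12(x_i-g_i^\top x)^2-\tfrac{k_i}2(g_i^\top x)^2+q_i^\top x,\qquad k_i>0.$$

The matrix $G$ with rows $g_i^\top$ is nonnegative and irreducible, with zero diagonal and spectral radius less than one.

The case $k_i=1$ covers linear price competition with differentiated substitutes. After rescaling costs and reversing the sign of one action, it also covers linear Cournot duopoly.

Matrix inequalities in this section are entrywise. Call a CCVE *increasing* if $K\ge0$ and $\zeta_i:=g_i^\top K_i<1$ for all $i$. Call a profile *increasing separating* if each action is an increasing bijection of the player's current shock. The bijection may be nonlinear and may depend on the whole public history. Reports are obtained by inverting it, and equilibrium is defined as in Definition 2.

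**Theorem 5 (Selection).** *Under Assumption 1, the following hold.*

*a. For every $T<\infty$, $\delta$ and $\rho$, there is exactly one increasing separating equilibrium. It has the affine form (3).*

*b. If an increasing CCVE exists, there is one with least slopes, and the conjecture update started from $L=0$ converges to it. Moreover, $(\bar x(t),V(t))$ converges to its coefficients $(x^{\tt c},V^{\tt c})$ as $T-t\to\infty$, $\delta\to1$ and $\rho\to1$, at any relative rates.*

*c. If no increasing CCVE exists, then $\|V(t)\|\to\infty$ in the same limit.*

The proof uses two lemmas. The first solves the differential equation for a separating strategy (cf. Mailath, 1987) without assuming differentiability.

**Lemma 2.** *Let $a>1$, and let $\sigma$ be an increasing bijection of $\mathbb R$ such that $(\sigma-\theta)\,d\sigma=a(a-1)\theta\,d\theta$ as Stieltjes measures. Then $\sigma(\theta)=a\theta$.*

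*Proof.* The function $\sigma$ is continuous and $d\sigma\ge0$. Comparing signs gives $\sigma\ge\theta$ on $(0,\infty)$ and $\sigma\le\theta$ on $(-\infty,0)$, so $\sigma(0)=0$. The function $w=\sigma-a\theta$ satisfies $(\sigma-\theta)\,dw=-aw\,d\theta$.

Consider $\theta>0$. On an interval where $w>0$, we have $\sigma-\theta>0$, so $w$ decreases. On an interval where $w<0$, the singular part of $dw$ is nonnegative and its density is positive almost everywhere, so $w$ increases. Since $w(0)=0$, it follows that $w=0$ on $[0,\infty)$. The symmetry $(\theta,\sigma)\mapsto(-\theta,-\sigma)$ gives the other half-line. ∎

**Lemma 3.** *If an increasing CCVE exists, the conjecture update started from $L=0$ converges to one. It has the least $K$ and the least $V^{\tt c}$ among all increasing CCVE.*

*Proof.* We have

$$K_j^\top M_j=(1-\zeta_j)(E_j-g_j)^\top-k_j\zeta_jg_j^\top,\qquad K_j^\top M_jK_j=(1-\zeta_j)^2-k_j\zeta_j^2 .$$

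Let $H(K)=\operatorname{diag}\big(1+k_j\zeta_j/(1-\zeta_j)\big)\,G$. The updated column $K_i^+$ solves $x_i=1$ and $x_j=(H(K)x)_j$ for $j\ne i$.

If $\bar K$ is an increasing CCVE, then $(I-H(\bar K))\bar K$ is diagonal with positive entries. Applying this matrix to the vector of ones shows that $H(\bar K)$ has spectral radius less than one. On the set $I\le K\le\bar K$, the update is therefore given by a convergent Neumann series, and it is continuous and monotone.

Starting from $K=I$, the iterates increase to a fixed point that lies below every such $\bar K$. The function $(1-\zeta)^2-k_j\zeta^2$ decreases on $[0,1)$. Hence this fixed point satisfies the second-order conditions, and by (2) it also has the least $V^{\tt c}$. ∎

*Proof of Theorem 5.* Let $\Gamma=G(I-G)^{-1}$, which has positive entries. For an affine profile, put

$$Y=(I-G)V,\qquad Z=GV=\Gamma Y,\qquad y=(I-G)\bar x .$$

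For $z\ge0$, define

$$a_i(z)=\tfrac12+\sqrt{\tfrac14+\lambda z(k_iz+1)},\qquad\omega_i(z)=\frac{\lambda k_iz}{a_i(z)} .$$

Both functions are nondecreasing in $z$ and in $\lambda$. For $\omega_i$, this is seen by dividing the numerator and denominator by $\lambda z$.

*Existence.* Condition (5) says that $\alpha_i=Y_{ii}$. It gives $U_{ii}=g_i^\top U_i=Z_{ii}$ and $U_i^\top M_i=-k_iZ_{ii}g_i^\top$. Condition (6) then reads

$$\alpha_i(\alpha_i-1)=\lambda Z'_{ii}(k_iZ'_{ii}+1),\qquad\alpha_iY_{ij}=\lambda k_iZ'_{ii}Z'_{ij}\quad(j\ne i).$$

For $Z'\ge0$ and $\alpha_i>0$, this is equivalent to $Y=\mathcal T_\lambda(Y')$, where

$$\mathcal T_\lambda(Y')_{ii}=a_i(Z'_{ii}),\qquad\mathcal T_\lambda(Y')_{ij}=\omega_i(Z'_{ii})Z'_{ij}. \tag{13}$$

Condition (7) becomes

$$y_i=\rho^{-1}\omega_i(Z'_{ii})(\Gamma y')_i-E_i^\top q_i-\kappa\,U_i'^\top q_i/\alpha_i. \tag{14}$$

Start (13) and (14) from $Y'=0$ at date $T$. Then $Y\ge I$ and $Z>0$ at every date, and $\Lambda_i=\alpha_i+\lambda Z'_{ii}>0$. By Lemma 1, the resulting profile is an equilibrium.

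*Uniqueness.* Take any increasing separating equilibrium. Suppose inductively that it follows the constructed rules after date $t$. Fix a public history at $t$, and let $\sigma$ be player $i$'s strategy there. If $t=T$, then $\sigma$ is a static best response and has slope one.

If $t<T$, put $z=Z_{ii}(t+1)>0$. Suppose a player with shock $\theta$ plays $\sigma(r)$ and then returns to equilibrium. This affects only dates $t$ and $t+1$. Up to terms independent of $r$, its expected cost is $\Phi(r)-\theta p(r)$, where

$$\Phi(r)=\tfrac12\sigma(r)^2-c_0\sigma(r)-\tfrac12\lambda k_iz^2r^2+c_1r,\qquad p(r)=\sigma(r)+\lambda zr,$$

and $c_0,c_1$ do not depend on $r$ or $\theta$. Optimality of $r=\theta$ gives, for $\theta<\theta'$,

$$\theta\,(p(\theta')-p(\theta))\le\Phi(\theta')-\Phi(\theta)\le\theta'(p(\theta')-p(\theta)).$$

Thus $d\Phi=\theta\,dp$. With $a=a_i(z)>1$, this is

$$(\sigma-\theta-c_0)\,d\sigma=\big(a(a-1)\theta-c_1\big)\,d\theta .$$

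After translating $\theta$ and $\sigma$, Lemma 2 shows that $\sigma$ is affine with slope $a_i(z)$.

In both cases, the players' first-order conditions at their expected shocks now determine $(I-G)\,\mathbb E[x(t)]$, with the expectation conditional on the public history. Since $I-G$ is invertible, the intercepts are unique too. This proves a.

*Convergence of slopes.* We have $Y(t)=\mathcal T_\lambda^{\,T-t+1}(0)$. On nonnegative matrices, $\mathcal T_\lambda$ is continuous and monotone in both its argument and $\lambda$. The iterates therefore increase with $T-t$ and with $\lambda$, and their joint limit is

$$Y^*=\sup_n\mathcal T_1^{\,n}(0),$$

possibly with infinite entries. This limit is finite exactly when $\mathcal T_1$ has a nonnegative fixed point, and it is then the least one.

These fixed points correspond to the increasing CCVE. Given a fixed point $Y$, the matrix $V=(I-G)^{-1}Y\ge I$ satisfies the first two conditions of (11) with $\lambda=1$. Thus $V=V^{\tt c}$ for the consistent slopes $K_i=V_i/V_{ii}\ge0$, and $1-\zeta_i=Y_{ii}/V_{ii}>0$. Conversely, an increasing CCVE has $Z=GV^{\tt c}\ge0$ and $Y_{ii}>0$. With $\alpha_i=Y_{ii}$, it satisfies the stationary forms of (5) and (6) at $\lambda=1$. Hence $Y=\mathcal T_1(Y)\ge0$.

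If there is no increasing CCVE, some entry of $Y^*$ is infinite. Since $V(t)\ge Y(t)$, this proves c. Otherwise $V(t)$ converges to the least $V^{\tt c}$, which is the one identified in Lemma 3.

*Convergence of offsets.* Let $\Omega=\operatorname{diag}(\omega_i(Z^*_{ii}))$, evaluated at $\lambda=1$ with $Z^*=\Gamma Y^*$. The matrix $(I-\Omega\Gamma)Y^*$ is diagonal with entries $\Lambda_i/\alpha_i>0$. Hence the positive vector $v=Y^*\mathbf 1$ satisfies $\Omega\Gamma v\le cv$ for some $c\in(0,1)$.

The coefficients $\omega_i$ in (14) are at most those of $\Omega$. For $\rho\ge\sqrt c$, every step of (14) therefore contracts the $v$-weighted maximum norm by the factor $\sqrt c$. All coefficients of (14) are bounded and converge in the joint limit. It follows that $y(t)$ converges to the unique fixed point of the limiting recursion. That fixed point solves the stationary form of (7) with $\kappa=1$, namely $(V_i^{\tt c})^\top\nabla f_i(\bar x)=0$. Thus $\bar x(t)\to x^{\tt c}$, which proves b. ∎

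**Remark 3.** Part c gives a meaning to the failure of existence in this class. Each added period strengthens the incentive to signal, and with no increasing CCVE to bound it, the response to shocks grows without limit.

## 7 Discussion & Open Questions

Consistent conjectures describe rational players who interact frequently and read one another's actions as information about persistent costs. In generic quadratic games, they account for all nondegenerate affine limits of equilibrium play that depend only on current costs.

We make no claim about pooling equilibria, or about equilibria whose dependence on history survives in the limit. Three questions remain open. First, can a quadratic game have an injective nonlinear limit satisfying (12)? Second, which solutions of (12) are limits of equilibria when costs are not quadratic? Third, does backward induction select the stable CCVE when actions are vectors, where the monotonicity used in Section 6 is unavailable?
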